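# A short proof of the stabilization theorem for GKB-FP

Claude

*Autonomous unpublished manuscript*

**Abstract** The GKB-FP algorithm of Bazán and Borges applies standard-form Tikhonov regularization in Krylov subspaces and takes as regularization parameter a fixed point of the ratio of residual norm to solution norm. Their main theorem states that, in exact arithmetic, the regularized solutions stop changing once the sought fixed point of the full problem is reached. We give a short, self-contained proof. It sorts the coordinates of two minimizers in the Golub–Kahan basis, and needs only the rearrangement inequality for two pairs of numbers and the uniqueness of a minimizer. The same comparison gives an error bound when a projected fixed point lies above a fixed point of the full problem without having reached it.

**Keywords** Tikhonov regularization · Golub–Kahan bidiagonalization · Hybrid methods · Rearrangement inequality

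**Mathematics Subject Classification** 65F22 · 65F10

## 1 Introduction

Consider a least squares problem with matrix $A\in\mathbb R^{m\times n}$ and data $g\in\mathbb R^m$. When $A$ is ill-conditioned and $g$ is noisy, a common remedy is to minimize the Tikhonov functional

$$
J_\lambda(f)=\|g-Af\|^2+\lambda^2\|f\|^2,\qquad \lambda>0, \tag{1.1}
$$

where $\|\cdot\|$ is the Euclidean norm. For large problems the minimization is restricted to the Krylov subspace

$$
\mathcal K_k=\operatorname{span}\{A^Tg,\,(A^TA)A^Tg,\dots,(A^TA)^{k-1}A^Tg\},\qquad k\ge1 .
$$

Since $J_\lambda$ is a positive definite quadratic, it has exactly one minimizer $f_\lambda$ over $\mathbb R^n$ and exactly one minimizer $f_\lambda^{(k)}$ over $\mathcal K_k$. We assume exact arithmetic throughout, and we exclude the case $A^Tg=0$, in which all these minimizers vanish. They are then all nonzero, and we may define

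$$
\phi(\lambda)=\frac{\|g-Af_\lambda\|}{\|f_\lambda\|},\qquad
\phi^{(k)}(\lambda)=\frac{\|g-Af_\lambda^{(k)}\|}{\|f_\lambda^{(k)}\|}. \tag{1.2}
$$

The fixed-point method of Bazán [1], based on a rule of Regińska [10], chooses the parameter among the fixed points of $\phi$. The GKB-FP algorithm of Bazán and Borges [2] aims at a particular one, the largest convex fixed point $\lambda^*$, and approximates it by fixed points of the functions $\phi^{(k)}$. Their main result [2, Theorem 4.4] is that $\phi^{(k)}(\lambda^*)=\lambda^*$ implies

$$
f_{\lambda^*}^{(k)}=f_{\lambda^*}^{(k+1)}=\dots=f_{\lambda^*}^{(n)}=f_{\lambda^*}. \tag{1.3}
$$

Consequently the distance to the noise-free solution $f^{\rm exact}$ is constant from step $k$ on.

The proof in [2] quotes the fact that the norms of the LSQR iterates increase. From this it derives the monotonicity of the residual norms and of the functions $\phi^{(k)}$. It then follows the Givens QR factorization inside LSQR to show that the next update vanishes. The real difficulty lies in the quoted fact, and we know of three routes to the required comparison of solution norms.

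- Hestenes and Stiefel [7] and Steihaug [11] derive the conjugate gradient recurrences and their orthogonality relations, and from these the signs of the inner products of search directions. For extensions to varying shifts, see [4, 8].
- One can regard $\|f_\lambda^{(k)}\|^2$ as a Gauss quadrature rule for $\|f_\lambda\|^2$ and use the sign of the remainder; see, e.g., [3].
- Frommer [5] alternates the signs of the Lanczos vectors, which turns the Lanczos matrix into an M-matrix. The nonnegativity and order properties of inverses of M-matrices then show that the iterates increase coordinate by coordinate.

In this paper we prove (1.3) directly from the definition of the two minimizers. The proof includes the comparison of norms. It uses no conjugate gradient recurrences, quadrature theory, M-matrix theory or QR factorization, and it involves no induction on $k$.

The closest earlier work is [5], where both the change of signs and the coordinatewise ordering already appear. Comparing two minimizers with their coordinatewise minimum and maximum is a standard device of lattice optimization; see Topkis [12]. Our contribution is to apply this device to (1.1), where it settles the theorem in a few lines. We are not aware of an earlier use of it for this purpose.

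Section 2 writes $J_\lambda$ in Golub–Kahan coordinates. The theorem is proved in Sect. 3.1. Section 3.2, on which that proof does not depend, treats a fixed point that is only approached from above. Section 4 concludes.

## 2 Golub–Kahan bidiagonalization

Let $\ell=\dim\mathcal K_n$, so that $\mathcal K_k=\mathcal K_\ell$ for $k\ge\ell$. The vector $f_\lambda=(A^TA+\lambda^2I)^{-1}A^Tg$ lies in $\mathcal K_\ell$, because the inverse is a polynomial in $A^TA$.

We recall the output of the Golub–Kahan bidiagonalization (GKB) algorithm [6, 9], started from $g$ and run to termination. It consists of

- orthonormal vectors $v_1,\dots,v_\ell$, the first $k$ of which span $\mathcal K_k$ for each $k\le\ell$;
- scalars $\alpha_i,\beta_i>0$ for $1\le i\le\ell$, and $\beta_{\ell+1}\ge0$;
- orthonormal vectors $u_1,\dots,u_{\ell+1}$, the last of which is omitted if $\beta_{\ell+1}=0$.

These satisfy

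$$
g=\beta_1u_1,\qquad Av_i=\alpha_iu_i+\beta_{i+1}u_{i+1},\quad 1\le i\le \ell. \tag{2.1}
$$

We identify a vector $z\in\mathcal K_\ell$ with its coordinates in the orthonormal basis $v_1,-v_2,v_3,\dots$, that is,

$$
z=\sum_{i=1}^{\ell}(-1)^{i-1}z_iv_i .
$$

Thus $\|z\|^2=\sum_{i=1}^\ell z_i^2$, and $z\in\mathcal K_k$ exactly when $z_i=0$ for all $i>k$. With the convention $z_0=1$, (2.1) gives

$$
\|g-Az\|^2=\sum_{i=1}^{\ell}(\beta_iz_{i-1}-\alpha_iz_i)^2+\beta_{\ell+1}^2z_\ell^2 ,
$$

and therefore

$$
J_\lambda(z)=\beta_1^2+\sum_{i=1}^{\ell}(\alpha_i^2+\beta_{i+1}^2+\lambda^2)\,z_i^2-2\sum_{i=1}^{\ell}\alpha_i\beta_i\,z_{i-1}z_i . \tag{2.2}
$$

The feature of (2.2) that matters is that no product $z_{i-1}z_i$ has a positive coefficient.

## 3 Convergence analysis

### 3.1 The stabilization theorem

The hypothesis of [2, Theorem 4.4] gives $\phi^{(k)}(\lambda^*)=\lambda^*=\phi(\lambda^*)$. That theorem is therefore the case $\lambda=\lambda^*$ of the following one, in which $\lambda$ need not be a fixed point.

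**Theorem 3.1** *Let $\lambda>0$ and $k\ge1$, and assume that $\phi^{(k)}(\lambda)=\phi(\lambda)$. Then $f_\lambda^{(j)}=f_\lambda$ for every $j\ge k$. In particular, $\|f^{\rm exact}-f_\lambda^{(j)}\|$ is the same for all $j\ge k$.*

*Proof* Write $x=f_\lambda$ and $y=f_\lambda^{(k)}$, and define $p,q\in\mathcal K_\ell$ by

$$
p_i=\min\{|x_i|,|y_i|\},\qquad q_i=\max\{|x_i|,|y_i|\}. \tag{3.1}
$$

These formulas also hold for $i=0$, where all four numbers equal $1$. For $1\le i\le\ell$ we have

$$
p_i^2+q_i^2=x_i^2+y_i^2,\qquad p_{i-1}p_i+q_{i-1}q_i\ \ge\ x_{i-1}x_i+y_{i-1}y_i .
$$

The second relation is the rearrangement inequality: pairing small with small and large with large gives the larger sum, since the other pairing falls short by $(q_{i-1}-p_{i-1})(q_i-p_i)\ge0$. By (2.2),

$$
J_\lambda(p)+J_\lambda(q)\le J_\lambda(y)+J_\lambda(x). \tag{3.2}
$$

Since $p_i=0$ whenever $y_i=0$, we have $p\in\mathcal K_k$, and so $J_\lambda(p)\ge J_\lambda(y)$. Hence $J_\lambda(q)\le J_\lambda(x)$. As $x$ is the unique global minimizer, $q=x$, and thus $\|y\|\le\|q\|=\|x\|$.

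Now let $c$ be the common value of $\phi^{(k)}(\lambda)$ and $\phi(\lambda)$. By (1.1) and (1.2),

$$
J_\lambda(y)=(c^2+\lambda^2)\|y\|^2\le(c^2+\lambda^2)\|x\|^2=J_\lambda(x),
$$

so $y=x$, again by uniqueness. The global minimizer thus lies in $\mathcal K_j$ for every $j\ge k$, and is therefore equal to $f_\lambda^{(j)}$. □

Some use of the Krylov structure is unavoidable, because the theorem fails for general subspaces. Take $A=\operatorname{diag}(2,0)$, $g=(10,\sqrt{12})^T$ and $\lambda=1$. Then $f_1=(4,0)^T$ and $\phi(1)=1$. The vector $y=\frac12(7,\sqrt{35})^T$ satisfies

$$
(Ay)^T(g-Ay)=\|y\|^2=\|g-Ay\|^2=21 .
$$

By the first equality, $y$ minimizes $J_1$ over its own span. By the second, its ratio of residual norm to solution norm is also $1$. Yet $y\ne f_1$.

### 3.2 Approaching the fixed point

The hypothesis of Theorem 3.1 can hold only after the GKB algorithm has terminated. Indeed, suppose that $f_\lambda\in\mathcal K_k$ with $k<\ell$, and let $x_i$ be its last nonzero coordinate. By (2.2), the derivative of $J_\lambda$ with respect to $z_{i+1}$ at $f_\lambda$ is $-2\alpha_{i+1}\beta_{i+1}x_i\ne0$, which is impossible at a minimizer.

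It is therefore useful to have a version for earlier steps. The estimate [2, (4.11)] serves this purpose, but it contains a projection error for which no rate is given. The comparison (3.2) bounds the whole error in terms of the gap between the parameters.

**Theorem 3.2** *Assume that $\phi(\lambda^*)=\lambda^*$ and $\phi^{(k)}(\lambda_k)=\lambda_k$, where $\lambda_k\ge\lambda^*>0$, and set $\epsilon_k=(\lambda_k/\lambda^*)^2-1$. Then, for all $j\ge k$ and $\nu\in[\lambda^*,\lambda_k]$,*

$$
\|f_{\lambda^*}-f_\nu^{(j)}\|\le\|f_{\lambda^*}-f_{\lambda_k}^{(k)}\|\le\sqrt{\epsilon_k/3}\;\|f_{\lambda_k}^{(k)}\|. \tag{3.3}
$$

*Proof* We first show that, coordinate by coordinate,

$$
0\le f_\lambda^{(k)}\le f_\nu^{(j)}\qquad\text{whenever } k\le j \text{ and } \lambda\ge\nu>0. \tag{3.4}
$$

Form $p$ and $q$ by (3.1) from $y=f_\lambda^{(k)}$ and $x=f_\nu^{(j)}$. The derivation of (3.2) applies to any two vectors of $\mathcal K_\ell$ and any parameter. Using it for $J_\nu$ and adding $(\lambda^2-\nu^2)\|p\|^2\le(\lambda^2-\nu^2)\|y\|^2$, we obtain

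$$
J_\lambda(p)+J_\nu(q)\le J_\lambda(y)+J_\nu(x).
$$

Since $p\in\mathcal K_k$ and $q\in\mathcal K_j$, uniqueness of the two minimizers forces $p=y$ and $q=x$. This proves (3.4).

Now let $y=f_{\lambda_k}^{(k)}$, $x=f_{\lambda^*}$ and $d=x-y$. Because $x=f_{\lambda^*}^{(i)}$ for all $i\ge\ell$, (3.4) gives $0\le y\le f_\nu^{(j)}\le x$. This yields the first inequality in (3.3), and also $\|x\|^2\ge\|y\|^2+\|d\|^2$. Expanding $J_{\lambda^*}$ about its minimizer $x$ and using the two fixed-point equations, we get

$$
\begin{aligned}
(\lambda_k^2+\lambda^{*2})\|y\|^2=J_{\lambda^*}(y)
&=J_{\lambda^*}(x)+\|Ad\|^2+\lambda^{*2}\|d\|^2\\
&\ge2\lambda^{*2}\|x\|^2+\lambda^{*2}\|d\|^2\\
&\ge2\lambda^{*2}\|y\|^2+3\lambda^{*2}\|d\|^2 .
\end{aligned}
$$

Hence $3\|d\|^2\le\epsilon_k\|y\|^2$, which is the second inequality in (3.3). □

## 4 Conclusions

In the Golub–Kahan basis with alternating signs, sorting the absolute values of the coordinates of two vectors cannot increase the sum of their Tikhonov functionals. This fact and the uniqueness of minimizers prove the stabilization theorem of Bazán and Borges in full. They also give the bound (3.3) for a projected fixed point lying above a fixed point of the full problem. Both results concern standard-form regularization in exact arithmetic, and we make no claim about the effect of loss of orthogonality.
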